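\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Palg}{\mathbb{P}_{\mathrm{alg}}}
\newcommand{\Ealg}{\mathbb{E}_{\mathrm{alg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Validity of Stochastic Full Conformal Prediction\\ via Rotation \& Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full conformal prediction is often run with scores that come from a randomized
algorithm. \citet{sornwanee2026} proved that it remains valid when the scores
are conditionally independent and permutation invariant in distribution. That
proof passes through equivariance of the algorithm under all permutations,
exchangeability of the scores, and exchangeability of their ranks. We prove the
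same theorem, in the same generality, without these intermediate results. For a
fixed dataset, the rejection probabilities of its rotations add up to the
expected number of points rejected in a single run. A count bounds this number,
and the data distribution is needed only in the last line.
\end{abstract}

\section{Full conformal prediction}

Consider $N$ training points and one test point,
\[
    z=(z_1,\dots,z_n)\in\mathcal Z^n,\qquad z_i=(x_i,y_i),\qquad n:=N+1,
\]
of which the last output $y_n$ is hidden. Full conformal prediction
\citep{vovk2005} fills in a candidate for $y_n$, scores each of the $n$ points
against the other $N$, and turns the rank of the last score into a p-value. The
candidates whose p-value is at least $\alpha$ form the confidence set. Scores
take values in a set $\mathcal S$ with a total preorder $\succcurlyeq$, so ties
are allowed.

The set covers the true output with probability at least $1-\alpha$ provided
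that the p-value of the true data is valid. For exchangeable data and a
deterministic score that ignores the order of the other $N$ points, validity is
classical. This note concerns its proof for random scores.

\section{Stochasticity}

We use the model of \citet{sornwanee2026}. The algorithm draws $\omega$ from a
probability space $(\Omega,\mathcal F,\Palg)$, independently of the random data
$Z$. Position $i$ has its own score function
$T_i:\mathcal Z^n\times\Omega\to\mathcal S$. Writing $z_{-i}$ for $z$ with its
$i$th entry deleted, the scores and the p-value are\footnote{We keep the
orientation of \citet{sornwanee2026}, in which a score that is low for
$\succcurlyeq$ gives a small p-value. Reversing the preorder gives the other
convention.}
\[
    S_i(z):=T_i(z_{-i},z_i;\omega),\qquad
    P(z):=\frac1n\,\#\{j\in\{1,\dots,n\}: S_n(z)\succcurlyeq S_j(z)\}.
\]
The index $j=n$ is always counted, which accounts for the usual ``$1+$''. We
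suppress $\omega$ and write $S(z):=[S_i(z)]_{i=1}^n$. As in that paper, all
functions are measurable; here these are the $T_i$ and
$(s,s')\mapsto\mathbf 1_{s\succcurlyeq s'}$, with product $\sigma$-algebras on
their domains.

The p-value is \emph{valid} if $\mathbb P(P(Z)\le\alpha)\le\alpha$ for all
$\alpha\ge0$, where $\mathbb P$ covers both $Z$ and $\omega$. We ask:
\begin{quote}
\emph{How little must be proved about the random scores in order to conclude
that $P(Z)$ is valid?}
\end{quote}

\subsection{Prior Works}

\paragraph{The Existing Proof}
Definition~\ref{def:cid} and Theorem~\ref{thm:main} below are due to
\citet{sornwanee2026}, whose proof is the only earlier one we know. It
introduces permutation equivariance in joint distribution and verifies it for
the score vector (Lemma~3 there). It then transfers exchangeability from the
data to the scores (Lemma~2), passes to exchangeability of the ranks and
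stochastic dominance over a uniform law (Lemma~1), and concludes through two
corollaries. Randomized versions of other conformal procedures are treated by
\citet[Appendix~C]{zaffran2024} and \citet[Appendix~A.1.1]{bhattacharyya2026}.

\paragraph{Borrowed Ideas}
Summing a test over the orbit of a fixed dataset is the classical argument for
randomization tests; see \citet{hoeffding1952} and
\citet[Section~15.2]{lehmann2005}. \citet{tibshirani2026} develop this view for
deterministic conformal scores, and point out that it is the data, rather than
the scores, that must be exchangeable. Rotations appear in conformal inference
in \citet{chernozhukov2018}, and general groups in \citet{dobriban2023}. We also
keep two elementary ingredients of Sornwanee's proof, both written out below:
the standard count of low ranks, and the product formula on rectangles, which we
need only for rotations. Our contribution is to apply the orbit sum directly to
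the rejection probability of the stochastic algorithm, so that these two
ingredients already finish the proof.

\section{Why is exchangeability of the scores unnecessary?}
\label{sec:why}

Fix the data and run the algorithm once. Each point can be tested by ranking its
score in the resulting list, and at most $\alpha n$ points are rejected,
whatever the scores are. It is therefore enough that point $i$ be rejected in
this run with the same probability as when it is actually placed last. One way
of placing it last will do. Reading indices modulo $n$, we take the rotation
\[
    z^i:=(z_{i+1},z_{i+2},\dots,z_{i+n}),
\]
which ends in $z_i$.

This asks for strictly less than the existing proof establishes. For example,
let $n=4$, let the data be i.i.d.\ with standard normal outputs, and let
\begin{equation}
\label{eq:example}
    S_j(z)=y_j-y_{j-1}+\varepsilon_j(\omega),
\end{equation}
where the $\varepsilon_j$ are independent standard normals. Then $S_1(Z)$ has
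covariance $-1$ with $S_2(Z)$ and $0$ with $S_3(Z)$, so the scores are not
exchangeable. Our argument nevertheless proves validity here
(Appendix~\ref{app:weaker}).

\section{Sufficient Condition: Conditional Independence \& Permutation
Invariance in Distribution}

\begin{definition}[\citealp{sornwanee2026}]
\label{def:cid}
Call $T=[T_i]_{i=1}^n$ conditionally independent and permutation invariant in
distribution if some random variable $C$ on $\Omega$ has the following two
properties at every $z\in\mathcal Z^n$.
\begin{enumerate}
    \item[(a)] For all $i,j$ and every permutation $\sigma$ of $\{1,\dots,N\}$,
    the variables $T_i(z;\cdot)$ and
    $T_j(z_{\sigma(1)},\dots,z_{\sigma(N)},z_n;\cdot)$ have the same
    conditional distribution given $C$.
    \item[(b)] The scores $S_1(z),\dots,S_n(z)$ are independent given $C$.
\end{enumerate}
\end{definition}

A constant $C$ covers independent retraining for each score, and $C=\omega$
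covers algorithms that are symmetric for almost every seed. In between, $C$ may
be any randomness that the $n$ computations share.\footnote{We use (a) and (b)
only as almost sure identities between conditional probabilities of events. The
null sets may depend on $z$ and on the events, and regular conditional
distributions need not exist.}

\begin{theorem}[\citealp{sornwanee2026}]
\label{thm:main}
If $T$ satisfies Definition~\ref{def:cid} and $Z$ is exchangeable, then
$\mathbb P(P(Z)\le\alpha)\le\alpha$ for all $\alpha\ge0$.
\end{theorem}

The proof, given in full in Appendix~\ref{app:proof}, shows that
\[
    \sum_{i=1}^n\Palg\bigl(P(z^i)\le\alpha\bigr)\le\alpha n
    \qquad\text{for every fixed }z,
\]
because the left side is the expected number of points rejected in one run on
$z$. Averaging over the data turns each of the $n$ terms into
$\mathbb P(P(Z)\le\alpha)$.

\section{Conclusion}

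The simplification comes from counting before averaging over the data. If one
averages first, a symmetry of joint distributions has to be carried from the
data to the scores and then to the ranks. If one counts first, all that remains
to be averaged is an inequality between real numbers.

\appendix

\section{Proof of the main theorem}
\label{app:proof}

The only outside facts used are Fubini's theorem and the fact that a probability
measure on a finite product space is determined by its values on measurable
rectangles \citep[Theorems~18.3 and~3.3]{billingsley1995}.

\begin{proof}
Fix $\alpha\ge0$. Call position $i$ of a list $s\in\mathcal S^n$ \emph{low} if
$\#\{j:s_i\succcurlyeq s_j\}\le\alpha n$. Thus $P(z)\le\alpha$ means that the
last position of $S(z)$ is low. At most $\alpha n$ positions are low: if there
are any, take a low $i$ with $s_i$ greatest; then $\{j:s_i\succcurlyeq s_j\}$
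contains them all.

Fix $z$ and $i$. The scores $S_j(z^i)$ and $S_{i+j}(z)$ evaluate the same point
$z_{i+j}$ against the same $N$ other points, up to order, so by~(a) they have
the same distribution given $C$. By~(b), at $z^i$ and at $z$, the lists
$[S_j(z^i)]_{j=1}^n$ and $[S_{i+j}(z)]_{j=1}^n$ therefore have the same law,
since each falls in a measurable rectangle $B_1\times\dots\times B_n$ with
probability $\Ealg\prod_j\Palg(S_{i+j}(z)\in B_j\mid C)$. The second list is
$S(z)$ rotated so that position $i$ comes last. Hence
\begin{equation}
\label{eq:key}
    \sum_{i=1}^n\Palg\bigl(P(z^i)\le\alpha\bigr)
    =\sum_{i=1}^n\Palg\bigl(\text{position $i$ of $S(z)$ is low}\bigr)
    \le\alpha n .
\end{equation}

Integrate \eqref{eq:key} against the law of $Z$. Each $Z^i$ is distributed as
$Z$ and is independent of $\omega$, so Fubini's theorem gives
$n\,\mathbb P(P(Z)\le\alpha)\le\alpha n$.
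\end{proof}

\section{Weaker assumptions}
\label{app:weaker}

This appendix is not needed for Theorem~\ref{thm:main}. It records what the same
proof gives without any change.

\begin{corollary}
\label{cor:rotation}
Suppose that every rotation $Z^i$ is distributed as $Z$. Suppose also that, for
some $C$ and all $z,i,j$, property~(b) holds and the scores $S_j(z^i)$ and
$S_{i+j}(z)$ have the same distribution given $C$. Then $P(Z)$ is valid.
\end{corollary}

\begin{proof}
Appendix~\ref{app:proof} uses exchangeability and property~(a) only to obtain
these two equalities in distribution.
\end{proof}

The example \eqref{eq:example} belongs to our model, because
$z\mapsto(z_{-j},z_j)$ merely reorders coordinates, so prescribing $S_j$ defines
$T_j$. For fixed $z$ its scores are independent, and $S_j(z^i)$ and $S_{i+j}(z)$
are both normal with mean $y_{i+j}-y_{i+j-1}$ and variance $1$.
Corollary~\ref{cor:rotation} with constant $C$ shows that its p-value is valid,
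as claimed in Section~\ref{sec:why}.

\end{document}
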